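\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Size of Linear-Programming Receivers near the Capacity of Binary-Input Gaussian Channels without Spectral Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A size lower bound is proved for linear-programming (LP) receivers which holds for every code and every factor graph. The channel has binary input, Gaussian noise and fixed intersymbol interference with no spectral null. The LP may have arbitrary auxiliary variables, provided that its constraints do not depend on the received signal and its cost equals the log-likelihood on codewords. Let $\varepsilon$ be small, let the rate be at least capacity minus $\varepsilon$, and let the block length $n$ and the number of inequalities be at most $\exp(\varepsilon^{-1/68})$. It is shown that the probability of correct reception is then below $4\exp(-\varepsilon^2n)$. Reliable LP receivers of polynomial size therefore have a gap to capacity which is at least inverse polylogarithmic in $n$. On the flat channel, message passing with decision feedback is known to attain an inverse polynomial gap.
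\end{abstract}

\section{Introduction}

A factor graph for a communication system yields two receivers. One runs the sum-product (SP) algorithm \cite{KFL}. The other solves a linear program, as proposed for codes in \cite{FWK} and for general systems by Flanagan \cite{Flanagan}, whose main example is joint equalization and decoding (see also \cite{KP}). The LP receiver certifies that any codeword it outputs is the most likely one. It is natural to ask what this receiver can achieve when the code, the graph and its hidden state variables are all chosen to suit it. On the message-passing side, polar codes under successive cancellation, which is SP with decision feedback on a graph of size $O(n\log n)$, come within $n^{-\Omega(1)}$ of the capacity of symmetric memoryless channels \cite{Arikan,GX,HAU}.

Feldman and Stein \cite{FS} showed that LP decoding achieves capacity on memoryless channels, using local codes whose size is exponential in a power of the inverse gap. Limits on LP thresholds of low-density parity-check codes were given in \cite{VK} for the basic relaxation, and in \cite{GL} for LP and semidefinite hierarchies. These do not exclude a better choice of code or of auxiliary variables. Arbitrary auxiliary variables are the subject of extension complexity \cite{Yannakakis}. The closest bounds there known to us concern random constraint satisfaction problems \cite{BCR} and sets of strings with bounded independence \cite{PP}, such as codes of large dual distance. A code near capacity need not have this structure.

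In this paper we prove that, on a binary-input Gaussian channel without spectral nulls, no choice of code or of auxiliary variables avoids a size exponential in a power of the inverse gap (Theorem~\ref{thm:main}). The proof studies a code just beyond its decoding threshold, on a slightly deformed channel. There the excess agreement of two competing codewords is shown to lie on a set of positions which has a short description. A small LP would instead produce such agreement from many small independent pieces, which have no short description. We use the factorization of \cite{Yannakakis}, the ``more capable'' order \cite{KM}, Schr\"odinger's entropic coupling \cite{Leonard}, Maurey's sampling method \cite{Pisier}, and conditioning on cheap side information in the spirit of \cite{Eldan}.

\section{Linear-Programming Receivers and their Size}

We first fix notation. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\circ$ is the coordinatewise product. The letter $N$, with or without decorations, denotes a standard Gaussian vector. We write $\mmse(X|G)=\E|X-\E[X|G]|^2$. For noise independent of $(X,G)$, we recall from \cite{GSV} that
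\begin{equation}\label{eq:immse}
\tfrac{d}{ds}I(X;\sqrt{s}X+N\,|\,G)=\tfrac12\mmse(X\,|\,G,\sqrt{s}X+N).
\end{equation}

A code is any nonempty set $\code\subseteq\{\pm1\}^n$, and its rate is $n^{-1}\log|\code|$. A uniformly chosen codeword $X$ is sent over a channel with fixed real taps $h_0,\dots,h_L$, the input being zero outside the block. The received signal is
\[
r=T_hX+\sigma N\in\mathbb{R}^{n+L},\qquad \sigma>0,
\]
where $T_h$ is the convolution matrix. The channel has \emph{no spectral null} if $\hat h(\omega)=\sum_jh_je^{\mathrm{i}j\omega}$ never vanishes for real $\omega$. Let $C_n$ be the maximum of $I(X;r)$ over all input laws on $\{\pm1\}^n$. The capacity is $C=\lim C_n/n$.

\begin{definition}
An \emph{LP receiver of size $R$} consists of a polyhedron $\cQ$ given by $R$ inequalities and any number of equations, a point $\xi(x)\in\cQ$ for each $x\in\code$, and for each $r$ an affine cost function whose value at $\xi(x)$ is $\log p(r|x)$ up to a term depending only on $r$. Neither $\cQ$ nor $\xi$ depends on $r$. Reception is \emph{correct} if $\xi(X)$ maximizes the cost over $\cQ$.
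\end{definition}

The receivers of \cite{Flanagan} have this form, with $R$ the total size of the local behaviours. Note that $\cQ$ may depend on the code, the taps and $\sigma$, and that ties count in the receiver's favour.

\begin{theorem}\label{thm:main}
Fix $\sigma$ and a channel with no spectral null. For all sufficiently small $\varepsilon>0$ the following holds. If a code of length $n$ has rate at least $C-\varepsilon$, and an LP receiver for it has size $R$ with $\max(R,n)\le\exp(\varepsilon^{-1/68})$, then
\[
\Pr(\text{correct reception})<4\exp(-\varepsilon^2n).
\]
For the flat channel ($L=0$), $68$ may be replaced by $17$.
\end{theorem}

\begin{corollary}
On such a channel, consider codes with $n\to\infty$ and LP receivers whose probability of correct reception is bounded away from zero. If $R\le n^k$ for a fixed $k\ge1$, the rate is eventually below $C-(k\log n)^{-68}$. If the rate is at least $C-n^{-\alpha}$ for a fixed $0<\alpha<1/2$, then eventually $R>\exp(n^{\alpha/68})$.
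\end{corollary}
\begin{IEEEproof}
Take $\varepsilon=(k\log n)^{-68}$ and $\varepsilon=n^{-\alpha}$ respectively.
\end{IEEEproof}

The exponent has not been optimized. The form of the bound is the right one on the flat channel: length $O(\varepsilon^{-2})$ suffices there for a fixed error probability, and the LP with one nonnegative variable per codeword is exact. We make no claim for channels with spectral nulls or for the binary symmetric channel.

\section{A Memoryless Problem and an Auxiliary Channel}

Theorem~\ref{thm:main} is deduced in Section~\ref{sec:isi} from the following statement.

\begin{theorem}\label{thm:core}
Fix $s,\Gamma,A>0$, let $t$ be sufficiently large, and let $t^{34}\le n\le e^t$. Let $X$ have a law $\pi$ with support $\code\subseteq\{\pm1\}^n$, and let $Y=X+N/\sqrt s$. For $\gamma\in[-\Gamma,\Gamma]^n$, let $Q_\gamma$ be the output law when the inputs are independent with log-odds $\gamma_k$. Then the following cannot all hold.
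\begin{itemize}
\item[(A1)] $D(P_Y\|Q_\gamma)\le At^{-17}n$.
\item[(A2)] $H(X|Y)\le At^{-17}n$.
\item[(A3)] There are a $\sqrt n$-Lipschitz function $V$, a function $c$, and at most $e^{2t}$ pairs of nonnegative measurable functions $a_i,q_i$ such that
\[
S(y,x):=V(y)-\ip{y}{x}-c(x)=\sum_ia_i(y)q_i(x)\qquad(y\in\mathbb{R}^n,\ x\in\code),
\]
and $\E S(Y,X)\le At^{-17}n$.
\end{itemize}
\end{theorem}

Until the end of Section~\ref{sec:sparse} we assume (A1)--(A3) and seek a contradiction. Implied constants depend only on $s,\Gamma,A$, and $o(\cdot)$ refers to $t\to\infty$. Put
\[
\delta=t^{-16.5},\qquad \theta=\sqrt\delta,\qquad \tau=t^{-0.01},\qquad s_0=s-\delta,\qquad \psi(u)=\frac1{1+e^u}.
\]
The bounds in (A1)--(A3) are then $o(\delta n)$. Let $Y^0=X+N^0/\sqrt{s_0}$ and $Y^+=\sqrt\delta X+N^+$. The pair $(Y^0,Y^+)$ is equivalent to $Y$, so
\begin{equation}\label{eq:equiv}
H(X|Y^0)\le H(X|Y)+\delta n/2=O(\delta n).
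\end{equation}

\subsection{The Auxiliary Channel}

Fix a smooth, compactly supported function $\phi\not\equiv0$ with $\phi(-u)=e^{-u}\phi(u)$, such that $\phi\le0$ on $[0,1]$, $\phi\ge0$ on $[1,\infty)$, and $\int_0^\infty\phi\psi=0$. For $\rho\in[-\infty,\infty]$ define $J(\rho)=\int\phi(u)\psi(u+\rho)\,du$. Combining $u$ with $-u$, and then subtracting a multiple of $\int_0^\infty\phi\psi$, gives
\begin{align*}
J(\rho)&=(1+e^{-\rho})\int_0^\infty\phi(u)\psi(u)\frac{\cosh u+1}{\cosh u+\cosh\rho}\,du\\
&=\frac{(1+e^{-\rho})(\cosh\rho-1)}{\cosh1+\cosh\rho}\int_0^\infty\phi(u)\psi(u)\frac{\cosh u-\cosh1}{\cosh u+\cosh\rho}\,du.
\end{align*}
The last integrand is nonnegative. Hence, up to constant factors,
\begin{equation}\label{eq:J}
J(\rho)\asymp\min(\rho^2,1)\min(e^{-\rho},1).
\end{equation}

Let $p$ be the Gaussian density with mean $2s_0$ and variance $4s_0$. Given input $x=\pm1$, the log-likelihood ratio of one coordinate of $Y^0$ has density $p_x(\lambda)=p(x\lambda)$. For coordinate $k$ define
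\[
f_x(\lambda)=\frac{\phi(x(\lambda+\gamma_k))}{p_x(\lambda)},\qquad f=\frac{f_++f_-}2,\qquad
\hat p_x=p_x+\theta\big[(p_xf)''-x(p_xf)'\big].
\]
For large $t$ these $\hat p_x$ are probability densities. We may write $p_x=e^{x\lambda/2}q$ with $q$ independent of $x$, and the bracket then equals $e^{x\lambda/2}[(qf)''-qf/4]$. Thus $\lambda$ is also the log-likelihood ratio of the channel $\hat p$, which we call the \emph{auxiliary channel}.

\begin{lemma}\label{lem:channel}
(a) If the input bit $x$ has log-odds $\rho$, replacing $p_x$ by $\hat p_x$ increases the mutual information by $\frac\theta2\E J(x(\rho-\gamma_k))\ge0$.

(b) Let $T_x$ be the increasing map taking $\hat p_x$ to $p_x$, and put $\ell=xT_x(\lambda)$. Then $\ell=x\lambda+O(\theta)$, and for a function $\chi$ not depending on $x$,
\begin{equation}\label{eq:transport}
\ell=x\chi(\lambda)-\frac\theta2\cdot\frac{\phi(\ell+\gamma_kx)}{p(\ell)}+O(\delta).
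\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) The equivocation is the mean of $\log(1+e^{-x(\lambda+\rho)})$. Put $\bar\psi=\psi(x(\lambda+\rho))$. Integration by parts shows that the equivocation changes by $-\theta\E[f\bar\psi^2]$, the mean being taken under $p_x$. Since $\bar\psi$ is the posterior probability of $-x$, we have $\E[\bar\psi^2|\lambda]=\frac12\E[\bar\psi|\lambda]$ and $\E[x\bar\psi|\lambda]=0$. Also $f_x-f$ is $x$ times a function of $\lambda$. So $\E[f\bar\psi^2]=\frac12\E[f_x\bar\psi]=\frac12\E J(x(\rho-\gamma_k))$.

(b) The two distribution functions differ by $\theta[(p_xf)'-xp_xf]$, which vanishes outside a fixed compact set. Hence, uniformly in $\lambda$,
\[
T_x(\lambda)=\lambda+\theta\,[f'+fq'/q-xf/2]+O(\delta).
\]
Multiply by $x$, absorb $\theta(f_x-f)/2$ into $x\chi(\lambda)$, and use $f_x(\lambda)=\phi(\ell+\gamma_kx)/p(\ell)+O(\theta)$.
\end{IEEEproof}

From now on $\lambda\in\mathbb{R}^n$ is the output of the auxiliary channels on input $X$, and $\ell\in\mathbb{R}^n$ is formed coordinatewise as in (b). Thus $\ell$ is independent of $X$, has i.i.d.\ coordinates of density $p$, and is equivalent to $\lambda$ given $X$.

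\subsection{The Effect of Side Information}

Define $m_k=\tanh((\lambda_k+\gamma_k)/2)$ and $M=\sum_k\mmse(X_k|Y_k)$.

\begin{lemma}\label{lem:side}
We have $M=\Theta(n)$. For any random variable $G$ jointly distributed with $(X,\lambda)$,
\begin{align}
\mmse(X|\lambda,G)&\ge M-\tfrac2\delta I(X;G|\lambda)-o(n),\label{eq:side1}\\
\E\big|\E[X|\lambda,G]-m\big|^2&\le\tfrac2\delta I(X;G|\lambda)+o(n).\label{eq:side2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The divergence in (A1) equals $\sum_kI(X_k;Y_k)-I(X;Y)$ plus the sum of the marginal divergences. Both parts are nonnegative, hence $o(\delta n)$. Pinsker's inequality gives $\sum_k(\E X_k-\tanh(\gamma_k/2))^2=o(\delta n)$. It follows that $M=\Theta(n)$ and $\E|X-m|^2=M+o(n)$. By Lemma~\ref{lem:channel}(a) and (\ref{eq:J}), it also follows that $\sum_kI(X_k;\lambda_k)\le\sum_kI(X_k;Y^0_k)+o(\delta n)$. Using (\ref{eq:immse}),
\[
H(X|\lambda)\ge I(X;Y)-\sum_kI(X_k;\lambda_k)\ge\tfrac\delta2M-o(\delta n).
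\]
Next replace $Y_k^0$ by $\lambda_k$ one coordinate at a time, applying Lemma~\ref{lem:channel}(a) conditionally on the other observations. This gives $H(X|\lambda,Y^+)\le H(X|Y^0,Y^+)=o(\delta n)$. Taking $N^+$ independent of $(X,\lambda,G)$, we get
\[
H(X|\lambda,G)\le H(X|\lambda,Y^+)+I(X;Y^+|\lambda,G)\le o(\delta n)+\tfrac\delta2\mmse(X|\lambda,G).
\]
The two displays prove (\ref{eq:side1}). The left side of (\ref{eq:side2}) equals $\E|X-m|^2-\mmse(X|\lambda,G)$.
\end{IEEEproof}

\section{Pairs of Competing Configurations}

In this section (A3) is not used. Given $X$, let $z(x)\in\{0,1\}^n$ mark the positions where $x$ differs from $X$. For a law $\nu$ on $\code$ put
\[
\mu(\nu)=\sum_x\nu(x)z(x),\qquad \cH(\nu)=\sum_x\nu(x)\log\frac{\pi(x)}{\nu(x)\pi(X)}.
\]
With $\wedge$ the coordinatewise minimum, define
\[
\cF(\ell,\tilde\ell)=\max_\nu\big\{\cH(\nu)-\ip{\ell}{\mu(\nu)}+\ip{\ell-\tilde\ell}{\mu(\nu)\wedge\tau}\big\}.
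\]
We may identify $\ell$ with $2s_0X\circ Y^0$. The Gibbs variational principle then gives $\cF(\ell,\ell)=-\log P(X|Y^0)$, whose mean is $O(\delta n)$ by (\ref{eq:equiv}).

\begin{lemma}\label{lem:rearr}
Let the pairs $(\ell_k,\tilde\ell_k)$ be independent of each other and of $X$, with both marginals equal to $p$. Then $\E\cF(\ell,\tilde\ell)\le\E\cF(\ell,\ell)$.
\end{lemma}
\begin{IEEEproof}
We show that replacing one $\tilde\ell_k$ by $\ell_k$ cannot decrease the mean. Fix $X$ and all other coordinates. If $x_k$ is constant on $\code$, nothing changes. Otherwise, for some bounded function $g$,
\[
\cF=\sup_{0\le u\le1}\{g(u)-\tilde\ell_k(u\wedge\tau)-\ell_k(u-\tau)_+\}.
\]
Let $\hat g$ be the concave envelope of $g$. Treating $u\le\tau$ and $u\ge\tau$ separately gives
\[
\cF\le\sup_{u\le\tau}\{\hat g(u)-\tilde\ell_ku\}+\sup_{u\ge\tau}\{\hat g(u)-\ell_k(u-\tau)\}-\hat g(\tau).
\]
If $\tilde\ell_k=\ell_k$, concavity forces one of the two suprema to be attained at $\tau$, and equality holds. The mean of the right side depends only on the two marginals.
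\end{IEEEproof}

The next proposition says that the overlap of two competing configurations is accounted for by a vector $\hat w$ which carries little information.

\begin{proposition}\label{prop:pair}
Let $(X,X')$ be exchangeable given $\lambda$, and put $z=z(X')$. Then $\E\ip{\ell}{z}=O(\delta n)$. Moreover, one can generate a variable $Z$ from $(X,X',\lambda)$ and fresh randomness, and define $\hat w=\hat w(X,\lambda,Z)\in[-2,2]^n$, so that
\begin{equation}\label{eq:info}
I(Z;X'|X,\lambda)=O(t^{-4.1}\delta n),
\end{equation}
and both $\E|\hat w|^2$ and $\E\ip{X'-m}{\hat w}$ equal $\E\ip{X'-m}{X-m}+o(n/t^2)$.
\end{proposition}
\begin{IEEEproof}
Put $\Phi_k(\ell)=\phi(\ell_k+\gamma_kX_k)/p(\ell_k)$, a Lipschitz function of $\ell_k$. Since $X_kz_k=(X_k-X'_k)/2$ has mean zero given $\lambda$, (\ref{eq:transport}) gives
\begin{equation}\label{eq:cost}
\E\ip{\ell}{z}=-\tfrac\theta2\E\ip{\Phi(\ell)}{z}+O(\delta n).
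\end{equation}

\emph{Step 1: a Gibbs coupling.} Given $X$, let $\pi'$ be the law of $X'$. On its support define
\[
\nu_\ell(x)=\exp\big(a(x)-\ip{\ell}{z(x)}-\Psi(\ell)\big),
\]
where $\Psi$ normalizes. Choose $a$ to minimize $\E[\Psi(\ell)|X]-\sum_x\pi'(x)a(x)$. This convex function is coercive modulo constants, and at a minimizer $\E[\nu_\ell|X]=\pi'$. Since $X$ and $X'$ have the same law,
\[
F_*:=\E[\Psi(\ell)-a(X')]=\E[\cH(\nu_\ell)-\ip{\ell}{\mu(\nu_\ell)}]\le\E\cF(\ell,\ell)=O(\delta n).
\]
Consider the \emph{Gibbs law} of $(X,X',\ell)$, in which $X'$ is drawn from $\nu_\ell$. It has the same $(X,X')$ and $(X,\ell)$ marginals as the true law. The divergence of the true law from it is at most $-\E\log\nu_\ell(X')=\E\ip{\ell}{z}+F_*$.

We use the following transport inequality \cite{BL}, \cite[Prop.~1]{CE}. Let $Q\propto e^{-U}$, with $U$ smooth and convex and $\int(1+|y|^2+|\nabla U|^2)e^{-U}<\infty$. For any absolutely continuous $P$ there is a coupling of $y\sim P$ and $y'\sim Q$ with
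\[
\E[U(y)-U(y')-\ip{\nabla U(y')}{y-y'}]\le D(P\|Q).
\]
Apply it given $(X,X')$, with $U(\ell)=|\ell-2s_0\mathbf1|^2/(8s_0)+\ip{\ell}{z}+\Psi(\ell)$. We obtain $\ell'$ such that $(X,X',\ell')$ has the Gibbs law. Write $\nu=\nu_{\ell'}$ and $\mu=\mu(\nu)=-\nabla\Psi(\ell')=\E[z|X,\ell']$. As $\E\Psi(\ell)=\E\Psi(\ell')$,
\begin{equation}\label{eq:breg}
\frac{\E|\ell-\ell'|^2}{8s_0}+\E\ip{\mu}{\ell-\ell'}\le\E\ip{\ell}{z}+F_*.
\end{equation}
The second term is nonnegative because $\Psi$ is convex.

By the form of $\nu$, we have $\mu_k=\psi(\ell'_k+\gamma_kX_k+\rho_k)$, where $\rho_k\in[-\infty,\infty]$ depends only on $X$ and the other coordinates of $\ell'$. Integrating over $\ell'_k$ gives $\E[\Phi_k(\ell')z_k]=\E J(\rho_k)$. Replacing $\ell$ by $\ell'$ on the right of (\ref{eq:cost}) costs at most $O(\theta\sqrt n)\,\E|\ell-\ell'|\le\E|\ell-\ell'|^2/(16s_0)+O(\delta n)$. So (\ref{eq:breg}) yields
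\[
\frac{\E|\ell-\ell'|^2}{16s_0}+\E\ip{\mu}{\ell-\ell'}+\frac\theta2\sum_k\E J(\rho_k)\le F_*+O(\delta n).
\]
All three terms on the left are nonnegative. Therefore
\begin{gather}
\E|\ell-\ell'|^2=O(\delta n),\qquad\sum_k\E J(\rho_k)=O(\theta n),\label{eq:close}\\
\E[\cH(\nu)-\ip{\ell}{\mu}]=F_*-\E\ip{\mu}{\ell-\ell'}\ge-O(\delta n).\label{eq:nearopt}
\end{gather}
Substituting (\ref{eq:close}) back into (\ref{eq:cost}) gives $\E\ip{\ell}{z}=O(\delta n)$.

\emph{Step 2: two kinds of position.} Put
\[
\psi_k=\psi(\ell'_k+\gamma_kX_k),\qquad \iota_k=\mathbf1\{\rho_k\le1\},\qquad b=(\mu\wedge\tau)/\tau.
\]
Outside an event of probability $O(\delta)$ we have $|\ell'_k|+\Gamma+2\le\log(1/\tau)$. In that case (\ref{eq:J}) gives the following.
\begin{itemize}
\item If $\rho_k\le1$, then $b_k=1$ and $|\mu_k-\psi_k|=O(\sqrt{J(\rho_k)})$.
\item If $\rho_k>1$, then $\mu_k\le b_k\le\tau^{-2}e^{-\rho_k}=O(\tau^{-2}J(\rho_k))$.
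\end{itemize}
Hence $\sum_k\E|b_k-\iota_k|$ and $\sum_k\E|\mu_k-\iota_k\psi_k|$ are $O(\delta^{1/4}n)$. Now
\[
X_k-m_k=2X_k\psi_k+O(\theta+|\ell_k-\ell'_k|),\qquad X'_k-X_k=-2X_kz_k.
\]
Put $w=(\mathbf1-b)\circ(X-m)$. Conditioning on $(X,\ell')$ replaces $z$ by $\mu$, and shows that each of
\begin{equation}\label{eq:three}
\E|w|^2,\qquad\E\ip{X'-m}{w},\qquad\E\ip{X'-m}{X-m}
\end{equation}
equals $4\sum_k\E[\psi_k^2(1-\iota_k)]+O(\delta^{1/4}n)$.

Write $\ell=2s_0\mathbf1+2\sqrt{s_0}N$, and define $N'$ from $\ell'$ in the same way. Since $N'_k$ is independent of $\rho_k$, we have $\E\ip{N'}{\iota}=0$. The two cases above and (\ref{eq:close}) then give
\begin{equation}\label{eq:luck}
\E\ip{N}{b}=\E\ip{N-N'}{b}+\E\ip{N'}{b-\iota}=O(\tau^{-2}\theta n).
\end{equation}

\emph{Step 3: a cheap description of $b$.} Let $\zeta$ be a fresh standard Gaussian vector, and let $Z_u=ub+\zeta$ for $u>0$. Draw $\tilde\nu$ independently from the conditional law of $\nu$ given $(X,\lambda,Z_u)$, and let $\tilde b$ correspond to it. Then $(X,\ell,\tilde\nu)$ has the law of $(X,\ell,\nu)$, so (\ref{eq:nearopt}) and (\ref{eq:luck}) hold for it. Put $\kappa=\delta^{1/4}$ and
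\[
\tilde\ell=2s_0\mathbf1+2\sqrt{s_0}\big(\sqrt{1-\kappa^2}\,N-\kappa\zeta\big).
\]
Inserting $\tilde\nu$ in the maximum defining $\cF(\ell,\tilde\ell)$, Lemma~\ref{lem:rearr} and (\ref{eq:nearopt}) give $\tau\E\ip{\ell-\tilde\ell}{\tilde b}\le O(\delta n)$. By (\ref{eq:luck}),
\[
\E\ip{\zeta}{\tilde b}\le O\big(\delta/(\tau\kappa)+\kappa\tau^{-2}\theta\big)\,n=O(\tau^{-2}\delta^{3/4}n).
\]
The Jacobian of $\E[b|X,\lambda,Z_u]$ in $Z_u$ is $u\Cov(b|X,\lambda,Z_u)$. So Gaussian integration by parts shows that the left side equals $u\mmse(b|X,\lambda,Z_u)$. Take $Z=Z_\theta$. Since $\tau^{-2}\delta^{1/4}\le t^{-4.1}$, we obtain from this and (\ref{eq:immse})
\begin{align*}
\mmse(b|X,\lambda,Z)&=O(t^{-4.1}n),\\
I(b;Z|X,\lambda)&=\int_0^\theta u\mmse(b|X,\lambda,Z_u)\,du=O(t^{-4.1}\delta n).
\end{align*}
The second bound implies (\ref{eq:info}). Put $\hat w=\E[w|X,\lambda,Z]$. By the first bound, replacing $w$ by $\hat w$ in (\ref{eq:three}) costs $O(t^{-2.05}n)$.
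\end{IEEEproof}

\section{Sparse Representations from the Linear Program}\label{sec:sparse}

We now use (A3) to write $X$ in terms of a small set of unit vectors.

\begin{lemma}\label{lem:dict}
There is a variable $Y^*$, independent of $X$ given $\lambda$, which determines a vector $x_0$ and at most $e^{2t}$ unit vectors $u_i$ such that
\[
X-x_0=\sum_i\alpha_iu_i,\qquad\alpha_i=\alpha_i(X,Y^*)\ge0,\qquad\E\sum_i\alpha_i=O(\sqrt{t\delta}\,n).
\]
\end{lemma}
\begin{IEEEproof}
Let $X^*$ be an independent copy of $X$ given $\lambda$. Form $\ell^*=2s_0\mathbf1+2\sqrt{s_0}N^*$ from $(X^*,\lambda)$ as in Lemma~\ref{lem:channel}(b), and put
\[
Y^*=X^*\circ\big(\mathbf1+\sqrt{1/s-\delta}\,N^*\big).
\]
Let a bar denote the smoothing $\bar g(y)=\E g(y+\sqrt\delta N)$. Then $\E\bar S(Y^*,X^*)=\E S(Y,X)$. If $z$ marks the positions where $X$ and $X^*$ differ, Proposition~\ref{prop:pair} gives
\[
\E\ip{Y^*}{X^*-X}=\E\ip{\ell^*}{z}/s_0+O(\delta n)=O(\delta n).
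\]
Since $\E c(X)=\E c(X^*)$, it follows that $\E\bar S(Y^*,X)=O(\delta n)$.

Discard any $i$ with $q_i\equiv0$. The remaining $a_i$ have at most linear growth, so we may smooth and differentiate (A3):
\[
x-\nabla\bar V(y)=-\sum_iq_i(x)\nabla\bar a_i(y).
\]
At $y=Y^*$ put $x_0=\nabla\bar V$, let $u_i$ be the direction of $-\nabla\bar a_i$ (arbitrary if this is zero), and put $\alpha_i=q_i(X)|\nabla\bar a_i|$. We have $\nabla\bar a_i(y)=\delta^{-1/2}\E[a_i(y+\sqrt\delta N)N]$. Nonnegativity therefore gives, for fixed $x$ and $y$,
\[
\sum_iq_i(x)|\nabla\bar a_i(y)|\le\delta^{-1/2}\,\E\Big[S(y+\sqrt\delta N,x)\max_i|\ip{u_i}{N}|\Big].
\]
The maximum has $L^2$ norm $O(\sqrt t)$. By the Gaussian Poincar\'e inequality, the other factor has $L^2$ norm at most $\bar S(y,x)+2\sqrt{\delta n}$. The Cauchy--Schwarz inequality and $\delta n\ge1$ complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:core}]
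Let $\beta>0$ be a small constant, chosen at the end. Implied $O$-constants do not depend on $\beta$. Put $K=\lfloor\beta\delta n/t\rfloor$. By Markov's inequality there is $\Lambda=\Theta(\sqrt{t\delta}\,n)$ such that the event $\mathcal E=\{\sum_i\alpha_i\le\Lambda\}$ fails with probability at most $M/(16n)$.

\emph{Step 1: sampling.} Given $(X,\lambda,Y^*)$, draw independent indices $i_1,\dots,i_K$. On $\mathcal E$ each equals $i$ with probability $\alpha_i/\Lambda$. With the remaining probability, and always off $\mathcal E$, it equals a dummy index whose vector is zero. Write $\cG=(\lambda,Y^*,i_1,\dots,i_K)$. Then $I(X;\cG|\lambda)\le3Kt\le3\beta\delta n$.

Let $\Pi_j$ project onto the orthogonal complement of $x_0-m,u_{i_1},\dots,u_{i_{j-1}}$. Put $\hat u_j=\Pi_ju_{i_j}$ and $U=\sum_j\hat u_j$. The $\hat u_j$ are orthogonal, so
\[
|U|\le\sqrt K,\qquad\sum_j\hat u_j\hat u_j^T\preceq I.
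\]
Let $\E_j$ denote the mean given $(X,\lambda,Y^*,i_1,\dots,i_{j-1})$. Then
\begin{equation}\label{eq:drift}
\E_j\hat u_j=\mathbf1_{\mathcal E}\,\Pi_j(X-m)/\Lambda.
\end{equation}
Round to integers the at most $K+1$ coordinates of $(I-\Pi_{K+1})(X-m)$ in an orthonormal basis determined by $\cG$. The result has entropy $O(Kt)$, since $\log n\le t$. Together with $\cG$ it estimates $X$ with squared error at most $|\Pi_{K+1}(X-m)|^2+K+1$. So (\ref{eq:side1}) gives $\E|\Pi_j(X-m)|^2\ge M-O(\beta n)-o(n)$ for every $j$. The complement of $\mathcal E$ contributes at most $M/4$. For small $\beta$ and large $t$, (\ref{eq:drift}) now gives
\begin{equation}\label{eq:lower}
\E\ip{U}{X-m}\ge\frac{KM}{2\Lambda}.
\end{equation}

\emph{Step 2: further side information.} Among all variables $G$ jointly distributed with $(X,\cG)$, choose one for which
\begin{equation}\label{eq:var}
\E\big|\E[X|\cG,G]\big|^2-\frac{I(X;G|\cG)}{\beta\delta}
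\end{equation}
is within $1$ of its supremum. The supremum is nonnegative, so $I(X;G|\cG)\le\beta\delta(n+1)$. Put $v=\E[X|\cG,G]-m$. By (\ref{eq:side2}), $\E|v|^2=O(\beta n)+o(n)$.

Let $X'$ be an independent copy of $X$ given $(\cG,G)$, and take $Z$ and $\hat w$ from Proposition~\ref{prop:pair}. We have $\E\ip{X'-m}{X-m}=\E|v|^2$. Since $Z$ is generated from $(X,X',\lambda)$, (\ref{eq:info}) gives
\begin{equation}\label{eq:info2}
I_0:=I(Z;X',\cG,G\,|\,X,\lambda)=O(t^{-4.1}\delta n).
\end{equation}
In particular $I(X';X,Z|\cG,G)\le I_0$. Now $(G,X,Z)$, viewed as side information about $X'$, is a competitor in (\ref{eq:var}). Hence
\[
\E\big|\E[X'|\cG,G,X,Z]-m-v\big|^2\le\frac{I_0}{\beta\delta}+1=o(n/t^4).
\]
As $\hat w$ is determined by $(X,\lambda,Z)$, this gives $\E\ip{v}{\hat w}=\E\ip{X'-m}{\hat w}+o(n/t^2)$. Expanding the square and using Proposition~\ref{prop:pair},
\begin{equation}\label{eq:vw}
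\E|v-\hat w|^2=o(n/t^2).
\end{equation}

\emph{Step 3: the opposite bound.} Since $U$ is determined by $\cG$,
\begin{equation}\label{eq:split}
\E\ip{U}{X-m}=\E\ip{U}{v-\hat w}+\sum_j\E\ip{\E_j\hat u_j}{\hat w}+\E\sum_jd_j(\hat w),
\end{equation}
where $d_j(y)=\ip{\hat u_j-\E_j\hat u_j}{y}$. Note that
\[
Kn/\Lambda\asymp\sqrt{\beta Kn}/t\asymp\beta\,t^{-1.5}\sqrt\delta\,n.
\]
The first term of (\ref{eq:split}) is $o(Kn/\Lambda)$ by (\ref{eq:vw}). The second is at most $(O(\sqrt\beta)+o(1))Kn/\Lambda$, by (\ref{eq:drift}) and $\E|\hat w|^2=O(\beta n)+o(n)$.

For the third, fix $y$ and put $Q(y)=\sum_j(d_j(y)^2+\E_jd_j(y)^2)$. For square-integrable martingale differences and any $\eta>0$, the variable $\exp(\eta\sum_jd_j-\eta^2Q/2)$ has mean at most one \cite[Lemma~B.1]{BT}. Apply this given $(X,\lambda,Y^*)$. The conditional mutual information between $Z$ and the indices is at most $I_0$, so the Donsker--Varadhan inequality gives
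\[
\E\sum_jd_j(\hat w)\le\inf_{\eta>0}\Big(\frac{I_0}\eta+\frac\eta2\E Q(\hat w)\Big)=\sqrt{2I_0\,\E Q(\hat w)}.
\]
With $\Sigma=\sum_j\E_j[\hat u_j\hat u_j^T]$ and $\|\Sigma\|$ its operator norm, we have $Q(y)\le(2+3\|\Sigma\|)|y|^2$.

To bound $\|\Sigma\|$, recall that $\E\tr e^{B_0+B}\le\tr\exp(B_0+\log\E e^B)$ for symmetric matrices $B_0$ fixed and $B$ random \cite[Cor.~3.3]{Tropp}. Here
\[
\log\E_j\exp(-\hat u_j\hat u_j^T)\preceq\E_j\exp(-\hat u_j\hat u_j^T)-I\preceq-\tfrac12\E_j[\hat u_j\hat u_j^T].
\]
Iterating gives $\E\tr\exp(\Sigma/2-\sum_j\hat u_j\hat u_j^T)\le n$, whence $\E\|\Sigma\|\le2+2\log n$. So $\E Q(\hat w)=O(tn)$. By (\ref{eq:info2}), the third term of (\ref{eq:split}) is at most $O(t^{-1.55}\sqrt\delta\,n)=o(Kn/\Lambda)$.

Comparison with (\ref{eq:lower}) gives $M/n\le O(\sqrt\beta)+o(1)$. Since $M=\Theta(n)$, this is false for a sufficiently small $\beta$ and all large $t$.
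\end{IEEEproof}

\section{Application to Joint Equalization and Decoding}\label{sec:isi}

In this section we prove Theorem~\ref{thm:main}. Constants now depend on the taps and $\sigma$. Put $t=\varepsilon^{-1/68}$, and suppose that reception is correct with probability $P_c\ge4\exp(-\varepsilon^2n)$. In particular $n\ge\varepsilon^{-2}$.

\subsection{Factorization and Expurgation}

Up to a constant, the log-likelihood is $\ip{u}{x}-\eta(x)$, where $u=T_h^Tr/\sigma^2$ and $\eta(x)=|T_hx|^2/(2\sigma^2)$. Let $q(x)\ge0$ list the slacks of the $R$ inequalities at $\xi(x)$. Let $\mathcal P$ consist of the points $(\bar x,\bar\eta,\bar q)$ in the affine hull of $\{(x,\eta(x),q(x)):x\in\code\}$ with $\bar x\in[-1,1]^n$, $\bar\eta\ge0$ and $\bar q\ge0$. Let $V(u)$ be the maximum of $\ip{u}{\bar x}-\bar\eta$ over $\mathcal P$. As in \cite{Yannakakis}, LP duality gives
\begin{equation}\label{eq:fact}
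S(u,x):=V(u)-\ip{u}{x}+\eta(x)=\sum_ia_i(u)q_i(x).
\end{equation}
Here the $q_i$ are the $R+2n+1\le e^{2t}$ slacks of $\mathcal P$, and the $a_i\ge0$ may be chosen piecewise linear.

If reception is correct, duality for $\cQ$ expresses $\log p(r|X)-\log p(r|x)$ as a nonnegative combination of the entries of $q(x)$. This identity extends to the affine hull, so $S(u,X)=0$.

Correct reception also makes $X$ the most likely codeword, which is almost surely unique. So the probability that reception is correct and $P(X|r)<P_c/2$ is at most $P_c/2$. Consequently, for at least a fraction $P_c/4$ of the codewords $x$, the event
\[
S(u,x)=0\quad\text{and}\quad-\log P(x|r)\le\log(2/P_c)
\]
has probability at least $P_c/4$ given $X=x$. Both functions are $O(\sqrt n)$-Lipschitz in the noise, so by Gaussian concentration their conditional means are $O(\varepsilon n)$. Keep only these codewords, which can only increase their posterior probabilities. For $X$ uniform on the new code,
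\begin{equation}\label{eq:exp}
H(X)\ge n(C-2\varepsilon),\qquad H(X|r)=O(\varepsilon n),\qquad\E S(u,X)=O(\varepsilon n).
\end{equation}

For the flat channel, carry out the above with $t=\varepsilon^{-1/17}$, and take $Y=r/h_0$, $s=h_0^2/\sigma^2$ and $\gamma=0$. By symmetry $D(P_Y\|Q_0)=nC-I(X;Y)=O(\varepsilon n)$. Thus (A1)--(A3) hold with $S/s$, contradicting Theorem~\ref{thm:core}.

\subsection{Splitting off a Memoryless Channel}

In general, fix $0<s<\min_\omega|\hat h(\omega)|^2/\sigma^2$. By the Fej\'er--Riesz theorem there are real taps $g_0,\dots,g_L$, not all zero, with $T_g^TT_g+sI=T_h^TT_h/\sigma^2$. The channel is therefore equivalent to the pair
\[
r'=T_gX+N',\qquad Y=X+N/\sqrt s,
\]
with $u=T_g^Tr'+sY$. Let $\cS$ contain each position independently with probability $a$, and put
\[
B_a=(\cS,r',(Y_k)_{k\notin\cS}),\qquad F(a)=H(X|B_a).
\]
Write $B_a^k$ for $B_a$ with $k$ forced into $\cS$. Then $F'(a)=\sum_kI(X_k;Y_k|B_a^k)$, and $F(0)=O(\varepsilon n)$. Put $\Delta=\varepsilon^{3/4}$.

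We shall use the bound $C_j\le jC+O(1)$. To see it, send independent optimal blocks of length $j$. Revealing the $2L$ symbols adjacent to a block isolates it, at a cost of at most $2L\log2$.

\begin{lemma}\label{lem:slope}
$F(\Delta)=\Omega(\Delta n)$.
\end{lemma}
\begin{IEEEproof}
Let $C_n(a)$ be the maximum of $I(X;B_a)$ over all input laws. For this paragraph and the next, let $X$ have an optimal law at some $a\le\Delta$. Given $\cS$, the output can be written $y=TX+N$, where $T^TT$ has bounded entries and bandwidth $L$. Let $Q$ be its density and $\hat x(y)=\E[X|\cS,y]$, so that $-\nabla\log Q(y)=y-T\hat x(y)$.

Flipping $X_k$ shifts $y$ by a vector $d$ with $|d|=\Theta(1)$. By the optimality condition for capacity, every input has output divergence at most $C_n(a)$, with equality on average over $X$. Hence
\[
0\ge\E\log\frac{Q(y)}{Q(y+d)}=\tfrac12\E|d|^2+\int_0^1\E\ip{T^Td}{X-\hat x(y+vd)}\,dv.
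\]
The likelihood ratio of the shift $vd$ has bounded second moment. So the integral has absolute value $O\big(\sum_{|j-k|\le L}\mmse(X_j|B_a)^{1/2}\big)$. Summing over $k$ gives $\mmse(X|B_a)=\Omega(n)$. By (\ref{eq:immse}),
\[
-\tfrac{d}{da}I(X;B_a)=\sum_kI(X_k;Y_k|B_a^k)\ge\tfrac s2\big(\mmse(X|B_a)-an\big)=\Omega(n).
\]

The monotone function $C_n(a)$ thus has derivative $-\Omega(n)$ almost everywhere on $[0,\Delta]$. Returning to the code, $F(\Delta)\ge H(X)-C_n(\Delta)\ge\Omega(\Delta n)-O(\varepsilon n)$.
\end{IEEEproof}

\begin{lemma}\label{lem:flat}
$\Delta F'(\Delta)-F(\Delta)\le O(\varepsilon n)$.
\end{lemma}
\begin{IEEEproof}
Divide the time axis into intervals of length $\Theta(1/\varepsilon)$. Let $B_{a,j}$ be the part of $B_a$ in interval $j$, and put
\[
\bar F(a)=\sum_j\big[I(X;B_{0,j})-I(X;B_{a,j})\big].
\]
The parts are independent given $X$, so $I(X;B_a)\le\sum_jI(X;B_{a,j})$. Each part involves at most $L$ inputs from outside its interval, so $\sum_jI(X;B_{0,j})\le nC+O(\varepsilon n)$. Hence $F\ge\bar F-O(\varepsilon n)$. Also $F'\le\bar F'$, since further observations decrease $I(X_k;Y_k|\cdot)$. As $\bar F(0)=0$ and $\Delta^2\varepsilon^{-1/2}=\varepsilon$, it suffices to prove $\bar F''=O(\varepsilon^{-1/2}n)$ on $[0,\Delta]$.

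Interval $j$ contributes $\sum_{k\ne l}I(Y_k;Y_l|B_{a,j}^{k,l})$ to $\bar F''$, the sum being over positions in the interval. For any law $\nu$ of two bits, their covariance is $4(\nu_{++}\nu_{--}-\nu_{+-}\nu_{-+})$. Bounding mutual information by $\chi^2$-divergence gives $I(Y_k;Y_l)=O(\Cov(X_k,X_l)^2)$. When $|Y_k|,|Y_l|\le1$, which has probability $\Omega(1)$, observing them multiplies the covariance by a factor $\Omega(1)$. The contribution is therefore
\[
O\big(\E\|\Cov(X_{\mathcal O}|B_{a,j})\|_F^2\big),
\]
where $\mathcal O$ is the set of positions of the interval outside $\cS$.

Given $\cS$, this mean equals $-\frac{d}{ds}\mmse(X_{\mathcal O}|B_{a,j})$, with $r'$ unchanged \cite{Payaro}. For any fixed cube-valued estimator based on $r'$ and $\sqrt sX_{\mathcal O}+N$, the derivative of the risk in $s$ is $\E[\text{loss}\cdot\ip{N}{X_{\mathcal O}}]/(2\sqrt s)=O(\varepsilon^{-3/2})$. The minimum risk has the same Lipschitz bound. Summing over the $O(\varepsilon n)$ intervals proves the claim.
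\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $a=\Delta$, and let $\gamma_k$ be the log-odds of $X_k$ given $B_\Delta$. We have $I(X;Y_\cS|B_\Delta)=F(\Delta)-F(0)$. The conditional informations between $X_k$ and $Y_k$, summed over $k\in\cS$, have mean $\Delta F'(\Delta)$. By Lemma~\ref{lem:flat},
\[
\E D(P_{Y_\cS|B_\Delta}\|Q_\gamma)=\Delta F'(\Delta)-F(\Delta)+F(0)=O(\varepsilon n).
\]
By Lemma~\ref{lem:slope}, the conditional entropies of the bits in $\cS$ have total mean $\Omega(\Delta n)$. So for a large constant $\Gamma$, the size $n'$ of $\cS'=\{k\in\cS:|\gamma_k|\le\Gamma\}$ has mean $\Omega(\Delta n)$.

Now condition on $B=(B_\Delta,Y_{\cS\setminus\cS'})$. Let $W$ be the sum of three nonnegative functions of $B$: the divergence $D(P_{Y_{\cS'}|B}\|Q_\gamma)$, the conditional equivocation of $X_{\cS'}$ given $Y_{\cS'}$, and $\E[S(u,X)|B]$. The chain rule and (\ref{eq:exp}) give $\E W=O(\varepsilon n)$. For a small constant $c_0>0$, the mean of $n'-c_0(\Delta/\varepsilon)W$ is thus $\Omega(\Delta n)$. Since $\varepsilon/\Delta=t^{-17}$, some value of $B$ has
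\[
n'=\Omega(\Delta n),\qquad W=O(t^{-17}n').
\]
Fix this value. Then $t^{34}\le n'\le e^t$, and (A1) and (A2) hold for the law of $X_{\cS'}$.

Finally, $u$ is now a fixed vector plus $sY_{\cS'}$, and $V(u)/s$ is $\sqrt{n'}$-Lipschitz in $Y_{\cS'}$. Divide (\ref{eq:fact}) by $s$, and average it over the law of $X$ given $B$ and $X_{\cS'}$. The result is a factorization satisfying (A3). This contradicts Theorem~\ref{thm:core}.
\end{IEEEproof}

\end{document}
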